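\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}
\def\bc{\mathbf{c}}
\def\ii{\mathrm{i}}

\title{Treatment Effects in Generative Survival Analysis:\\ Minimax Exponents for Smooth Generators with Bounded Hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of treatment effects from right-censored data when the survival time has a conditional generator that is $\beta$-H\"older in $d$ covariates and arbitrary in the noise. We assume bounded survival and censoring hazards and a propensity score bounded away from zero and one. For $d\ge2$ and $\beta\ge 2d/(d-1)$, we show that the minimax risk is $n^{-\min\{1/2,\,\beta/(\beta+d)\}+o(1)}$, both for the marginal survival functions of the two arms and for the treatment coefficient of a semiparametric generator. The lower bound holds in a randomized trial in which the censoring time has an equally smooth generator. For $d\ge4$, the root-$n$ rate is attainable when $\beta>d$ and unattainable when $\beta<d$. This threshold is four times the classical one for data missing at random. Our estimator fits neither the survival nor the censoring distribution. It weights the subjects by sequential forecasts of censoring that are calibrated against a class of discriminators. Its risk is bounded in terms of the entropy of the generator class, which also gives parametric rates for sufficiently smooth sparse and multi-index generators.
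\end{abstract}

\section{Introduction}

Many studies that produce censored survival data are designed to compare two treatments. When dropout depends on continuous baseline covariates, even a randomized comparison has to be adjusted for them, and such an adjustment needs some structural assumption \citep{rr97}. In this paper, we ask how accurately a treatment effect can be estimated when this assumption is placed on a conditional generator of the survival time.

The classical approach is to use the proportional hazards model \citep{cox72} or the accelerated failure time model \citep{bj79,tsiatis90}. Alternatively, one can weight by the inverse probability of remaining uncensored \citep{rr92}. Doubly robust methods combine flexible estimators of the survival and censoring distributions; see \citet{westling24} for treatment-specific survival curves and \citet{okuno26} for debiased estimation in partially linear accelerated failure time models. In continuous time the remainder of a doubly robust estimator is the integral of one estimation error against another, and \citet{ying23} pointed out that it need not behave like a product. Sharp limits are well understood for uncensored outcomes. For a mean with data missing at random and two $\beta$-smooth nuisance functions of $d$ covariates, the threshold for root-$n$ estimation is $\beta=d/4$, under conditions on the covariate density \citep{robins08,robins09}. If only the regression function is smooth, $\beta>d/2$ is enough \citep{hw21}.

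Generative learning describes a conditional distribution by a function $G(\eta,x)$ of the covariates and an independent noise $\eta$. \citet{tang25} and \citet{chai26} studied rates for conditional distributions with complete data. Generators for survival times were developed by \citet{chapfuwa18}, \citet{jonkers26} and \citet{pathak26}. Our starting point is the work of \citet{zhou22}, who fit a generator to the observed time and censoring indicator and apply the Kaplan--Meier estimator to its output. Their theory gives consistency, with a logarithmic rate for the generator. They close with two questions: how to estimate treatment effects through a semiparametric component, and how to exploit sparsity or latent low-dimensional structure.

We address the first question, and the second as it concerns treatment effects. Let $A$ be a binary treatment. We consider the nonparametric model $T=G_A(\eta,X)$ and its semiparametric submodel
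\[
T=\theta A+G_0(\eta,X),
\]
which on the logarithmic time scale is an accelerated failure time model with a covariate-dependent error distribution. We assume that the hazards of $T$ and of the censoring time are bounded and that the propensity score is bounded away from zero and one. Suppose that each curve $x\mapsto G_a(\eta,x)$ is $\beta$-H\"older on $[0,1]^d$. Our main result is that, for $d\ge2$ and $\beta\ge2d/(d-1)$, the minimax risk for $\theta$ and for the two marginal survival functions is
\begin{equation}\label{rate}
n^{-\min\{1/2,\ \beta/(\beta+d)\}+o(1)}.
\end{equation}
This range includes all $\beta\ge3$ when $d\ge3$. For $d\ge4$, the threshold for root-$n$ estimation is $\beta=d$.

The upper bound needs no smoothness of the propensity score, the covariate distribution or the censoring hazard. The lower bound holds when treatment is assigned by a fair coin, the covariates are uniform, and the censoring time also has a $\beta$-H\"older generator. Without censoring, a difference of sample means would estimate $\theta$ at the root-$n$ rate in such a trial. The loss in (\ref{rate}) is thus due to censoring, and learning a smooth generator for the censoring time does not improve the exponent.

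The lower bound rests on the following mechanism. Let the survival and censoring densities carry ripples of wavelength $\delta$, a quarter period apart. Each distribution function changes by about $\delta$. The average density of observed deaths also changes by about $\delta$, rather than $\delta^2$, and this can imitate a treatment effect. It is the area effect familiar from rough path theory \citep{fh20}. Ripples of known orientation could be detected from pairs of nearby subjects. We show that a smooth generator can bend them at a whole hierarchy of scales while leaving the density otherwise unchanged. They then remain undetectable almost up to the wavelength at which $n\delta^{1+d/\beta}=1$. Hiding a perturbation along an unknown direction is a known device in high-dimensional problems \citep{dks17}. Here the dimension is fixed, and the hierarchy supplies the randomness.

For the upper bound we adapt defensive forecasting \citep{vts05} to the censoring process. The forecasts need not approach the true censoring hazard. They only have to pass the tests that determine the bias of the weighted estimator. This is close in purpose to balancing and calibration weights \citep{hw21,ys22}. Our weights are built sequentially, which preserves the martingale structure of the deaths.

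Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds. Section 4 discusses their limitations, and Section 5 contains the proofs.

\section{Calibrated estimator of treatment effects}

Let $X\in\cX\subset\R^d$ be the covariate vector, $A\in\{0,1\}$ the treatment, $T\ge0$ the survival time and $C$ the censoring time. Time is scaled so that the study ends at $1$, and hence $C\le1$. We observe $n\ge3$ independent copies of $(X,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=I(T<C)$. Let $\cG$ be a class of nonnegative continuous functions on $\cX$, and let $K\ge2$.

\begin{assumption}\label{a1}
There are measurable maps $G_0,G_1$ and a noise variable $\eta$, independent of $(X,A,C)$, such that $T=G_A(\eta,X)$ and $G_a(\eta,\cdot)\in\cG$ for every $a$ and every value of $\eta$.
\end{assumption}

\begin{assumption}\label{a2}
For every $(a,x)$, we have $P(A=a\mid X=x)\ge1/K$. There are hazard functions $\lambda_a,\mu_a$ with values in $[0,K]$ such that, for $0\le t<1$,
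\[
S_a(t\mid x):=P\{G_a(\eta,x)>t\}=e^{-\int_0^t\lambda_a(s\mid x)ds},\qquad
P(C>t\mid A=a,X=x)=e^{-\int_0^t\mu_a(s\mid x)ds}.
\]
\end{assumption}

Assumption \ref{a1} includes unconfounded treatment and conditionally independent censoring. The dimension and distribution of $\eta$ are unrestricted, as is the dependence of $G_a$ on $\eta$. The nonparametric targets are the marginal survival functions $S_a(t)=\E S_a(t\mid X)$, $0\le t<1$. The semiparametric model is obtained by adding the following assumption.

\begin{assumption}\label{a3}
$G_1=\theta+G_0$ for some $\theta\in\R$, and $P\{G_a(\eta,x)<1\}\ge1/4$ for every $(a,x)$.
\end{assumption}

The second condition ensures that deaths occur during the study. The integral $4\int_0^1\{S_a(t)-3/4\}_+dt$ is then the average of the marginal quantile function of arm $a$ over $(0,1/4)$. Therefore
\begin{equation}\label{theta}
\theta=4\int_0^1\big[\{S_1(t)-3/4\}_+-\{S_0(t)-3/4\}_+\big]dt .
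\end{equation}

For each arm $a$, the estimator is constructed in two steps.
\begin{itemize}
\item Step 1. Moving forward in time, we issue a forecast $\hat\mu_i(s)\in[0,K]$ of the censoring hazard of each subject, chosen so that no discriminator in a given family can gain much by betting against it.
\item Step 2. We weight the subjects still at risk by $\exp(\int\hat\mu_i)$ and average.
\end{itemize}

\subsection{Forecasting the censoring process}

Fix $a$. We treat assignment to the other arm as censoring before time zero. If $A_i=a$, put $(\tilde Y_i,\tilde\Delta_i)=(Y_i,\Delta_i)$. Otherwise, draw $\tilde Y_i$ independently and uniformly from $(-1,0)$ and put $\tilde\Delta_i=0$. For $-1\le s<1$, let
\[
R_i(s)=I(\tilde Y_i\ge s),\qquad N_i(s)=\tilde\Delta_iI(\tilde Y_i\le s),\qquad N_i^c(s)=(1-\tilde\Delta_i)I(\tilde Y_i\le s).
\]

Let $H(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net of $\cG$ in the supremum norm, with centers in $\cG$. We assume it is finite, and put $H_j=H(2^{-j})+j+1$. Adding $2^{-j}$ to each member of a smallest $2^{-j}$-net gives a set $\cG_j$ such that every $g\in\cG$ has some $g^{(j)}\in\cG_j$ with
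\begin{equation}\label{net}
g\le g^{(j)}\le g+2^{1-j}.
\end{equation}
Fix an integer $J\ge0$, and let $\kappa=1-e^{-K}$ and $M=\lceil e^K\log n\rceil$. For $0\le j\le J$ and $0\le m\le M$, let $\cB_{j,m}$ consist of the functions
\[
b(s,x)=I\{g_0(x)>t\}\prod_{l=1}^mI\{g_l(x)\le s\},\qquad g_0,\dots,g_m\in\cG_j,\quad t\in2^{-j}\mathbb Z\cap[0,1).
\]
Put $\cB_{-1,m}=\{0\}$. The discriminators are the elements of
\[
\cD_{j,m}=\{\pm(b-b'):b\in\cB_{j,m},\ b'\in\cB_{j-1,m}\}.
\]
Each triple $\iota=(j,m,D)$ with $D\in\cD_{j,m}$ is given an initial capital and a stake,
\[
\nu_\iota=\frac{2^{-j-m-2}}{|\cD_{j,m}|},\qquad
\rho_\iota=e^{-2K}\min\Big\{\frac12,\Big(\frac{2^jH_j}{n\kappa^m}\Big)^{1/2}\Big\}.
\]
We write $D_\iota$ for its discriminator.

Starting from $W_i(-1)=1$ and $Z_\iota(-1)=\nu_\iota$, the weights and capitals evolve according to
\begin{equation}\label{dyn}
dW_i=W_i\hat\mu_i\,ds,\qquad
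dZ_\iota(s)=\rho_\iota Z_\iota(s-)\sum_{i=1}^nW_i(s)D_\iota(s,X_i)\{dN_i^c(s)-R_i(s)\hat\mu_i(s)ds\}.
\end{equation}
With $Z=\sum_\iota Z_\iota$, the forecast is
\begin{equation}\label{forecast}
\hat\mu_i(s)=K\min\{1,(n\xi_i(s))_+\},\qquad
\xi_i(s)=\frac{W_i(s)}{Z(s-)}\sum_\iota\rho_\iota Z_\iota(s-)D_\iota(s,X_i).
\end{equation}
Thus the forecast is high when the discriminators, on balance, bet that subject $i$ is about to be censored.

These equations define the processes uniquely. Apart from finitely many times at which $R_i$ or some $D_\iota(\cdot,X_i)$ jumps, the variables $\log W_i$ and $\log Z_\iota$ solve an ordinary differential equation whose right side is locally Lipschitz and bounded along solutions. We have $1\le W_i\le e^{2K}$, and each jump multiplies $Z_\iota$ by a factor in $[1/2,3/2]$.

\subsection{Estimation of the survival functions and the treatment coefficient}

We estimate $S_a$ by
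\begin{equation}\label{est}
\widehat S_a(t)=\frac1n\sum_{i=1}^nW_i(t)I(\tilde Y_i>t),\qquad 0\le t<1,
\end{equation}
and define $\hat\theta$ by substituting $\widehat S_0$ and $\widehat S_1$ in (\ref{theta}). The losses considered below are convex, so the auxiliary randomization can be averaged out without increasing the risk.

\section{Convergence rates}

We first give a bound for a general class $\cG$. Write $\|\cdot\|_\infty$ for the supremum over $[0,1)$.

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. There is a constant $C_K$, depending only on $K$, such that for every $J\ge0$,
\[
\E\max_a\|\widehat S_a-S_a\|_\infty\le C_Kr_n,\qquad
r_n=2^{-J}+\sum_{j=0}^J\Big\{\Big(\frac{2^{-j}H_j}{n}\Big)^{1/2}+\frac{H_j\log^2n}{n}\Big\}.
\]
If Assumption \ref{a3} also holds, then $\E|\hat\theta-\theta|\le8C_Kr_n$.
\end{theorem}

The bound depends on the entropy of a single curve $G_a(\eta,\cdot)$ and not on the dimension of the noise. By Markov's inequality, it also gives finite-sample confidence bands and intervals of width $O(r_n)$ at any fixed level.

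For $\beta>0$, let $\ell=\lceil\beta\rceil-1$. Let $\cH_d^\beta(B)$ be the class of functions $g:[0,1]^d\to[0,B]$ whose partial derivatives of order at most $\ell$ are bounded by $B$, and whose partial derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $B$.

\begin{corollary}\label{cor}
For a suitable $J$, the rate in Theorem \ref{upper} satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\cG=\cH_d^\beta(B)$, then $r_n\lesssim n^{-1/2}$ for $\beta>d$, and $r_n\lesssim(\log^2n/n)^{\beta/(\beta+d)}$ for $\beta\le d$.
\item[(b)] Let $\cG$ consist of the functions on $[0,1]^d$ obtained by applying a member of $\cH_{d_0}^\beta(B)$ to any $d_0$ coordinates, where $\beta>d_0$. Then $r_n\lesssim\{\log(ed)/n\}^{1/2}+\log(ed)\log^3n/n$.
\item[(c)] Let $\cX$ be the Euclidean unit ball and let $\cG$ consist of the functions $g\{(\mathbf 1+Vx)/2\}$, where $g\in\cH_{d_0}^\beta(B)$, $\beta>d_0$, and $V$ is a $d_0\times d$ matrix with rows of norm at most one. Then $r_n\lesssim(d/n)^{1/2}+d\log^4n/n$.
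\end{enumerate}
The constants in (b) and (c) do not depend on $d$.
\end{corollary}

In (b) and (c), the active coordinates and the matrix $V$ may vary with $\eta$, and hence from one subject to another. Censoring and treatment may depend on all $d$ covariates.

We now turn to lower bounds for $\cG=\cH_d^\beta(B)$. We consider three minimax risks, each an infimum over all estimators.
\begin{itemize}
\item $\mathcal R_n^S$ is the minimax value of $\E\max_a\|\widehat S_a-S_a\|_\infty$ under Assumptions \ref{a1} and \ref{a2}.
\item $\mathcal R_n^\theta$ is the minimax value of $\E|\hat\theta-\theta|$ under Assumptions \ref{a1}--\ref{a3}.
\item $\mathcal R_n^0$ is the minimax value of $\E|\hat\theta-\theta|$ in the following smaller model. In addition to Assumptions \ref{a1}--\ref{a3}, $X$ is uniform on $[0,1]^d$, $A$ is an independent fair coin, and $C=G_A^c(\eta^c,X)$ with $G_a^c(\eta^c,\cdot)\in\cH_d^\beta(B)$. The noises $\eta,\eta^c$ are independent uniform variables on $(0,1)$, independent of $(X,A)$.
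\end{itemize}
By (\ref{theta}),
\begin{equation}\label{order}
\mathcal R_n^0\le\mathcal R_n^\theta\le8\mathcal R_n^S.
\end{equation}

\begin{theorem}\label{lower}
Let $d\ge2$, $\beta>0$ and $B,K\ge3$, and put $\beta_*=\max\{\beta,2d/(d-1)\}$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,
\[
\mathcal R_n^0\ge c\max\big\{n^{-1/2},\ n^{-\beta_*/(\beta_*+d)-\varepsilon}\big\}.
\]
\end{theorem}

Theorem \ref{lower} applies to every method, including those based on a learned generator and their debiased versions. Combining the two theorems gives our main result.

\begin{theorem}\label{main}
Let $B,K\ge3$.
\begin{enumerate}
\item[(a)] If $d\ge2$ and $\beta\ge2d/(d-1)$, then each of $\mathcal R_n^0$, $\mathcal R_n^\theta$ and $\mathcal R_n^S$ equals $n^{-\min\{1/2,\,\beta/(\beta+d)\}+o(1)}$.
\item[(b)] Let $d\ge4$. If $\beta>d$, the three risks are of exact order $n^{-1/2}$. If $\beta<d$, each exceeds $n^{-1/2}$ by a positive power of $n$.
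\end{enumerate}
\end{theorem}

The exponent $\beta/(\beta+d)$ is also the one for recovering a $\beta$-smooth boundary in $d+1$ dimensions \citep{kt93}. Here the boundaries are the graphs of the curves $G_a(\eta,\cdot)$.

Some restriction on $\beta$ is necessary in Theorem \ref{main}(a). For rough generators, comparing close pairs of subjects gives a faster rate than (\ref{rate}).

\begin{proposition}\label{pairs}
If $\beta\ge1$, then $\mathcal R_n^\theta\lesssim n^{-\min\{1/2,\,2/(d+2)\}}$.
\end{proposition}

For $d\ge2$, this is faster than (\ref{rate}) whenever $1\le\beta<2$. For $d\ge3$, Proposition \ref{pairs} and Theorem \ref{lower} show that the exponent for $\theta$ stays between $2/(d+2)$ and $2/(d+1)$ over the whole range $1\le\beta\le2d/(d-1)$. In high dimensions, therefore, a second derivative of the generator is worth very little.

\section{Conclusion}

For H\"older generators with bounded hazards, $d\ge2$ and $\beta\ge2d/(d-1)$, we have determined the minimax exponent for treatment effects under covariate-dependent censoring. In this range, the exponent is not improved by randomization, by the semiparametric restriction, or by equal smoothness of the censoring generator.

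Several questions remain open. We have not determined the exact exponent for all smaller $\beta$, the subpolynomial factors, or whether the root-$n$ rate is attainable at $\beta=d$ when $d\ge3$. The generators in the lower bound are not smooth or monotone in the noise, and such requirements may lead to faster rates. The upper bound uses the boundedness of the censoring hazard to control the weights. Finally, the estimator requires $\cG$ and $K$ to be known, and its computational cost is exponential in the entropy. It would be useful to know whether trained discriminator networks can replace the finite families used here.

\section{Proofs}

Below, $C$ also denotes a generic constant when there is no risk of confusion with the censoring time.

\subsection{Preliminary lemmas}

The first lemma uses the coloring argument of \citet{janson04}.

\begin{lemma}\label{local}
Let $\zeta_c$, $c\in\mathbb Z^{d+1}$, be independent. Let $V_c$ be a finite family of random variables such that $V_c$ is a function of $\{\zeta_{c'}:\|c'-c\|_\infty\le4\}$ and $|V_c|\le1/D_0$, where $D_0=9^{d+1}$. Then
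\[
\E\exp\sum_cV_c\le\exp\sum_c(\E V_c+D_0\E V_c^2).
\]
If all $V_c\ge0$, the right side is at most $\exp(2\sum_c\E V_c)$.
\end{lemma}

\begin{proof}
Variables whose indices are congruent modulo $9$ are independent. H\"older's inequality over the $D_0$ congruence classes bounds the left side by $\prod_c(\E e^{D_0V_c})^{1/D_0}$. Now use $e^y\le1+y+y^2$ for $|y|\le1$. For the last claim, note that $D_0V_c^2\le V_c$.
\end{proof}

The second is the standard nonstationary phase estimate.

\begin{lemma}\label{phase}
Let $u$ be a smooth function on $\R$ supported in a compact interval $I$, and let $\phi$ be real and smooth on $I$. Suppose that, for some $\varkappa>0$, we have $|u^{(m)}|\le C_m\varkappa^m$ for $m\ge0$, $|\phi^{(m)}|\le C_m\varkappa^m$ for $m\ge1$, and $|\phi'|\ge\varkappa/2$. Then, for every $N$ and $w>0$,
\[
\Big|\int u(v)e^{\ii\phi(v)/w}dv\Big|\le C_N'|I|w^N,
\]
where $C_N'$ depends only on $N$ and $C_0,\dots,C_{N+1}$.
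\end{lemma}

\begin{proof}
By rescaling, we may take $\varkappa=1$. An integration by parts replaces $u$ by $\ii w(u/\phi')'$. Repeat this $N$ times.
\end{proof}

We also use the fact that $\cH_d^\beta(B)$ satisfies $H(\varepsilon)\le C\varepsilon^{-d/\beta}$ for $0<\varepsilon\le1$, with $C$ depending on $(d,\beta,B)$ \citep[Theorem 2.7.1]{vw96}.

\subsection{Proofs of Theorem \ref{upper} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $a$. Constants depend only on $K$. Consider the filtration generated by $X_1,\dots,X_n$ and the past of all $N_i$ and $N_i^c$. The intensity of $N_i$ is $R_i\lambda_i$, where $\lambda_i(s)=\lambda_a(s\mid X_i)$ for $s\ge0$ and $\lambda_i(s)=0$ for $s<0$. The intensity of $N_i^c$ is $R_i\mu_i$, where $\mu_i(s)=\mu_a(s\mid X_i)$ for $s\ge0$. For $s<0$, with $e_i=P(A_i=a\mid X_i)$,
\[
\mu_i(s)=\frac{1-e_i}{1-(1-e_i)(s+1)}\le K.
\]
The processes $W_i$, $\xi_i$ and $\hat\mu_i$ are predictable and bounded.

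\emph{Step 1: decomposition of the error.}
For a bounded function $D(s,x)$, define
\[
I_t(D)=\frac1n\sum_i\int_{-1}^tW_iD(s,X_i)(dN_i^c-R_i\hat\mu_i\,ds),\qquad
V_t(D)=\frac1n\sum_i\int_{-1}^t|D(s,X_i)|\,dN_i^c.
\]
Both are bounded in absolute value by $C\sup_{s\le t,\,x}|D(s,x)|$. Write $S^i(s)=S_a(s\mid X_i)$, which equals one for $s<0$, and put $h_t(s,x)=S_a(t\mid x)/S_a(s\mid x)$. The process $W_i(s)I(\tilde Y_i>s)h_t(s,X_i)$ equals $S^i(t)$ at $s=-1$ and $W_i(t)I(\tilde Y_i>t)$ at $s=t$. Its differential is $W_iR_ih_t\{(\hat\mu_i+\lambda_i)ds-dN_i^c-dN_i\}$. Hence
\begin{equation}\label{decomp}
\widehat S_a(t)-S_a(t)=\frac1n\sum_i\{S^i(t)-S_a(t)\}-\frac1n\sum_iS^i(t)m_i(t)-I_t(h_t),
\end{equation}
where $m_i(t)=\int_0^t(W_i/S^i)(dN_i-R_i\lambda_i\,ds)$.

Let $f_i=\lambda_iS^i\le K$. The first term of (\ref{decomp}) is bounded uniformly in $t$ by $\int_0^1|n^{-1}\sum_i(f_i-\E f_i)|ds$, whose mean is at most $Kn^{-1/2}$. The $m_i$ are orthogonal martingales with bounded second moments, and
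\[
\sum_iS^i(t)m_i(t)=\sum_i\int_0^tS^i\,dm_i-\int_0^t\sum_if_i(s)m_i(s)\,ds.
\]
Apply Doob's inequality to the first sum, and $\E\{\sum_if_i(s)m_i(s)\}^2\le Cn$ to the second. It follows that the supremum of the second term of (\ref{decomp}) also has mean at most $Cn^{-1/2}$. Since $r_n\ge n^{-1/2}$, it remains to bound $\sup_t|I_t(h_t)|$.

\emph{Step 2: calibration.}
By (\ref{dyn}), $dZ=Z(s-)\sum_i\xi_i(dN_i^c-R_i\hat\mu_i\,ds)$, so the drift of $Z$ is $Z\sum_iR_i\xi_i(\mu_i-\hat\mu_i)$. By (\ref{forecast}), the $i$th summand is nonpositive if $\xi_i\le0$ or $\xi_i\ge1/n$, and is at most $K/n$ otherwise. Thus $e^{-K(s+1)}Z(s)$ is a nonnegative supermartingale, with initial value at most one. Let $\Gamma=\max\{0,\log\sup_{s<1}Z(s)\}$. The maximal inequality gives $P(\Gamma>y)\le e^{2K-y}$, and so $\E\Gamma\le2K+1$.

Let $\iota=(j,m,D)$. Since $D$ takes values in $\{-1,0,1\}$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, equation (\ref{dyn}) implies
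\[
\Gamma\ge\log Z_\iota(t)\ge\log\nu_\iota+n\rho_\iota I_t(D)-ne^{4K}\rho_\iota^2V_t(D).
\]
We have $\log|\cB_{j,m}|\le(m+1)H_j$, and hence $\log(1/\nu_\iota)\le5(m+1)H_j$. As $-D$ also belongs to $\cD_{j,m}$, we obtain, for all $\iota$ and $t$ simultaneously,
\begin{equation}\label{calib}
|I_t(D)|\le e^{4K}\rho_\iota V_t(D)+\frac{(5+\Gamma)(m+1)H_j}{n\rho_\iota}.
\end{equation}

\emph{Step 3: chaining along the generator.}
Fix the data and $t\in[0,1)$. Let $g_l=G_a(\eta_l,\cdot)$, $l\ge0$, for independent copies $\eta_l$ of the noise, and let $\E_\eta$ denote the expectation over these copies. Put
\[
b_m(s,x)=I\{g_0(x)>t\}\prod_{l=1}^mI\{g_l(x)\le s\}.
\]
For $s\le t$, we have $\E_\eta b_m(s,x)=S_a(t\mid x)\{1-S_a(s\mid x)\}^m\le\kappa^m$, and therefore $h_t=\sum_{m\ge0}\E_\eta b_m$.

Define $b_{j,m}\in\cB_{j,m}$ by replacing each $g_l$ by $g_l^{(j)}$ and $t$ by $2^{-j}\lfloor2^jt\rfloor$. By (\ref{net}), the first indicator changes only if $t-3\cdot2^{-j}<g_0(x)\le t$. Each of the other indicators can only decrease, and does so only if $s-2^{1-j}<g_l(x)\le s$. The density of $g_l(x)$ on $(-\infty,1)$ is at most $K$. Hence, for $s\le t$,
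\begin{equation}\label{approx}
\E_\eta|b_{j,m}-b_m|(s,x)\le3K2^{-j}\kappa^m+2Km2^{-j}\kappa^{m-1}\le C(m+1)\kappa^m2^{-j}.
\end{equation}
Let $D_{j,m}=b_{j,m}-b_{j-1,m}\in\cD_{j,m}$, with $b_{-1,m}=0$. By (\ref{approx}), together with $\E_\eta b_m\le\kappa^m$ when $j=0$, we have $\E_\eta V_t(D_{j,m})\le C(m+1)\kappa^m2^{-j}$. Averaging (\ref{calib}) and inserting the value of $\rho_\iota$ gives
\[
|I_t(\E_\eta D_{j,m})|\le C(1+\Gamma)(m+1)\Big\{\Big(\frac{\kappa^m2^{-j}H_j}n\Big)^{1/2}+\frac{H_j}n\Big\}.
\]
By (\ref{approx}) and $\kappa^M\le1/n$, the function $h_t-\sum_{m\le M}\sum_{j\le J}\E_\eta D_{j,m}$ is bounded by $C(2^{-J}+n^{-1})$ for $s\le t$. Summing over $j$ and $m$, we obtain $|I_t(h_t)|\le C(1+\Gamma)r_n$ for every $t$. This proves the first claim. The second follows from (\ref{theta}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (a), $H_j\le C2^{jd/\beta}$. Take $2^{-J}\asymp n^{-1/2}$ if $\beta>d$, and $2^{-J}\asymp(\log^2n/n)^{\beta/(\beta+d)}$ otherwise. In (b), $H_j\le C2^{jd_0/\beta}+d_0\log d$. In (c), the functions $g$ are Lipschitz, so covering the rows of $V$ gives $H_j\le C2^{jd_0/\beta}+Cd(j+1)$. In both cases, take $2^{-J}\asymp n^{-1/2}$ and sum over $j$.
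\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We first prove the parametric bound. Let $C=1$, and let $G_0(\eta,x)$ be constant in $x$ with density $\sin^2(\pi t/2)$ on $[0,2]$. For small $\theta\ge0$, this distribution belongs to the model defining $\mathcal R_n^0$. The square root of the density is Lipschitz on $\R$, so the squared Hellinger distance between the laws of one observation at $0$ and at $\theta$ is $O(\theta^2)$. The two-point method gives $\mathcal R_n^0\gtrsim n^{-1/2}$.

For the other bound, we compare one distribution with $\theta>0$ against a mixture of distributions with $\theta=0$. We use the second moment method \citep{is03}; related mixtures for functionals appear in \citet{robins09}.

Put $p=d/\beta_*$. The definition of $\beta_*$ gives $\beta_*>2$ and
\begin{equation}\label{subcrit}
d+1\ge2(1+p).
\end{equation}
Fix an integer $k\ge2$. For $1\le j\le k+1$, define
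\[
L=2\log n,\qquad w=n^{-1/\{(k-1)(1+p)\}},\qquad w_j=w^j,\qquad h_j=w_j^{1/\beta_*},\qquad v_j=w_jh_j^d=w_j^{1+p},
\]
and let $\delta=w_{k+1}$ and $\epsilon=\delta/L^3$. Note that $nv_k=w^{1+p}$. Throughout, $n$ is large. Constants may depend on $(d,\beta,k)$ and on the order of a derivative, but not on $n$ or on the random coefficients introduced below. We use the stretched time $s=2Lt$, so that the study ends at $2L$. A prime on a function of $(s,x)$ denotes $\partial/\partial s$.

\medskip
\emph{Step 1: the reference distribution.}
Let $\lambda(s)=L^{-1}(1+e^{L-s})^{-1}$ for $s>0$, and $\lambda(s)=0$ otherwise. Let $\bar T$ have hazard $\lambda$ on $(0,3L)$ and its remaining mass at $3L$. Let $\bar C$ have hazard $1/L$ on $(0,2L)$ and its remaining mass at $2L$. Denote their survival functions by $\bar S,\bar Q$ and their densities on $(0,2L)$ by $\bar f,\bar q$. We have $\bar S(2L)=e^{-1}$. All derivatives of positive order of $\log\bar f$ and $\log\bar q$ are bounded.

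Define $P_*$ by making $T$ and $C$ independent of each other and of $X$ within each arm. In arm $0$ they are distributed as $\bar T$ and $\bar C$. In arm $1$, $T$ is distributed as $\bar T+\epsilon$, and $C$ has hazard $1/L+\lambda(s)-\lambda(s-\epsilon)$ on $(0,2L)$ and its remaining mass at $2L$. On the original time scale, the treatment coefficient is $\theta_*=\epsilon/(2L)$.

The probability of being at risk is $\bar S\bar Q$ in both arms. In arm $1$, the subdensities of an observed death and an observed censoring on $(0,2L)$ are
\[
\bar f\bar Q-\psi\quad\text{and}\quad\bar q\bar S+\psi,\qquad\text{where }\ \psi(s)=\{\lambda(s)-\lambda(s-\epsilon)\}\bar S(s)\bar Q(s).
\]
Let $\chi$ be a smooth function with values in $[0,1]$ and bounded derivatives, supported in $[1,2L-1]$ and equal to one on $[2,2L-2]$. Let $\bar P$ be the law of an observation obtained from $P_*$ by replacing $\psi$ with $\chi^2\psi$. Since $0\le\psi\le e^{3-L}$ on $(0,2)\cup(2L-2,2L)$,
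\begin{equation}\label{tv}
\mathrm{TV}(P_*^n,\bar P^n)\le Cne^{-L}\to0.
\end{equation}

\medskip
\emph{Step 2: a random change of time.}
Let $\omega$ be a smooth function on $\R^{d+1}$, equal to one on $[-2,2]^{d+1}$ and supported in $[-3,3]^{d+1}$. Call a site $c=(c^0,c^1)\in\mathbb Z\times\mathbb Z^d$ active at level $j$ if $c^0w_j\in[1/2,2L-1/2]$ and $c^1h_j\in[-1,2]^d$. For $1\le j\le k$ and active $c$, let $\zeta_{j,c}\in\R^{d+2}$ be independent, with a common smooth density supported in the unit ball. Let $\cF_j$ be generated by the coefficients of levels $1,\dots,j$. Define
\[
\Phi_j(s,x)=s+\phi_j(s,x),\qquad
\phi_j(s,x)=\rho_0w_j\sum_{c\text{ active}}\omega(z-c)\langle\zeta_{j,c},(1,z-c)\rangle,\qquad z=\Big(\frac s{w_j},\frac x{h_j}\Big).
\]
Compositions and inverses of such maps are taken in $s$, with $x$ fixed. Put
\[
\Theta_0(s,x)=s,\qquad\Theta_j=\Phi_j\circ\Theta_{j-1},\qquad\Theta=\Theta_k.
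\]
Choose the constant $\rho_0>0$ so small that every composition $\Phi_l\circ\dots\circ\Phi_j$ has derivative in $[1/2,2]$ whenever the coefficients lie in the unit ball. The $m$th derivative of this composition is $O(w_l^{1-m})$. In particular, $\delta\Theta''=O(w)$. Also $|\phi_j|\le Cw_j$, and $\phi_j$ vanishes unless $s\in[1/4,2L-1/4]$.

Define
\[
a_1=\frac{\chi}{L},\qquad a_2=\frac{2L^2\chi}{\delta}\Big\{1-\frac{\lambda(s-\epsilon)}{\lambda(s)}\Big\}.
\]
On the support of $\chi$, the expression in braces equals $(1-e^{-\epsilon})/(1+e^{s-L-\epsilon})$. Hence $a_1$, $a_2$ and all their derivatives are $O(1/L)$. The two ripples are
\begin{equation}\label{ripples}
\alpha=\delta\bar fa_1\sin(\Theta/\delta),\qquad
\gamma=\frac{\delta\bar qa_2}{\Theta'}\cos(\Theta/\delta),
\end{equation}
where $\bar f,\bar q,a_1,a_2$ are evaluated at $s$. Let $P_\zeta$ be the law of an observation when $T$ has conditional survival function $\bar S+\alpha$ in both arms, and $C$ is conditionally independent of $T$ with survival function $\bar Q$ in arm $0$ and $\bar Q+\gamma$ in arm $1$. Its treatment coefficient is zero. The next step shows that $P_\zeta$ is well defined and belongs to the model.

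\medskip
\emph{Step 3: smooth generators.}
Let $[g]$ be the $\beta_*$-H\"older seminorm on $\R^d$ and $\|g\|_{\beta_*}$ the full H\"older norm. We use the interpolation inequality $\|g\|_{\beta_*}\le C(\sup|g|+[g])$.

\begin{lemma}\label{gen}
Let $\bar F$ be the distribution function of $\bar T$ or $\bar C$, and let $f$ be its density on $(0,2L)$. Let $a_0$ be $a_1$ or $a_2$, let $\tau$ be the sine or cosine, and let $e\in\{0,1\}$. Then
\[
F(s\mid x)=\bar F(s)-\delta f(s)a_0(s)(\Theta')^{-e}\tau(\Theta/\delta)
\]
is a conditional distribution function. It has a generator with scalar uniform noise, each curve $g$ of which takes values in the support of $\bar F$ and satisfies $\|g-u\|_{\beta_*}\le C$ for some number $u$.
\end{lemma}

\begin{proof}
Call $\Phi$ a level-$j$ map if $\Phi(s,x)=s+w_j\Omega(s/w_j,x/h_j)$, where $\Omega$ and each of its derivatives are bounded by constants, and $\Phi'$ is bounded below by a positive constant. The map $\Phi_j$ has this form. By the inverse function theorem, so does the inverse of any level-$j$ map.

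For $s\in[1/8,2L-1/8]$ and small $|y|$, define $\Lambda(s,y)$ by
\[
\bar F\{s+\Lambda(s,y)\}=\bar F(s)+f(s)y,\qquad\text{that is,}\qquad\int_0^{\Lambda(s,y)}\frac{f(s+v)}{f(s)}dv=y.
\]
The derivatives of $\log f$ are bounded, so $\Lambda(s,y)=y+y^2\Lambda_2(s,y)$, where $\Lambda_2$ and its derivatives are bounded. We set $\Lambda(s,0)=0$ for all other $s$. Taking $y=-\int_0^{\phi_j}f(s+v)/f(s)\,dv$ gives a map $\Phi_j^-=s+\Lambda(s,y)$ with
\begin{equation}\label{reflect}
\bar F\circ\Phi_j^-=2\bar F-\bar F\circ\Phi_j.
\end{equation}
Its derivative is $1-\phi_j'+O(w_j)$, and it is a level-$j$ map.

Next, let $s=s(u,x)=\Theta^{-1}(u,x)$, and define
\[
\Phi_{k+1}(u,x)=u+\Lambda\{u,y(u,x)\},\qquad
y(u,x)=-2^k\delta\,\frac{f(s)}{f(u)}\,a_0(s)\,(\partial_us)^e\,\tau(u/\delta),
\]
with $y=0$ where $a_0(s)=0$. We claim that $\Phi_{k+1}$ is a level-$(k+1)$ map. We have $s=s_1$, where
\[
s_{k+1}=u,\qquad s_l=\Phi_l^{-1}(s_{l+1},x)=s_{l+1}+w_l\Omega_l(s_{l+1}/w_l,x/h_l).
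\]
Take derivatives in the variables $(u/\delta,x/h_{k+1})$. By downward induction, the derivatives of positive order of $s_l$ are $O(w_l)$. Consequently $\partial_us=\prod_l\{1+\partial_1\Omega_l(s_{l+1}/w_l,x/h_l)\}$ and $f(s)/f(u)$ are bounded and have bounded derivatives. Thus $y/\delta$ and its derivatives are $O(1/L)$, which proves the claim.

By (\ref{reflect}) and telescoping, $\sum_{j\le k}2^{-j}\bar F\circ\Phi_j^-\circ\Theta_{j-1}=\bar F-2^{-k}\bar F\circ\Theta$. Therefore
\begin{equation}\label{mixture}
F=\sum_{j=1}^k2^{-j}\,\bar F\circ\Phi_j^-\circ\Theta_{j-1}+2^{-k}\,\bar F\circ\Phi_{k+1}\circ\Theta.
\end{equation}
Each component has the form $\bar F\circ\Psi$, where $\Psi$ is an increasing bijection that preserves the support of $\bar F$. It is generated by $\Psi^{-1}(U,x)$ with $U\sim\bar F$. The component and $U$ can both be drawn from one uniform variable.

It remains to bound the curve $g=\Psi^{-1}(u,\cdot)$ for fixed $u$. For some $j\le k+1$, we have $g=g_1$, where
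\[
g_{j+1}\equiv u,\qquad g_l(x)=g_{l+1}(x)+w_l\Omega_l\{g_{l+1}(x)/w_l,x/h_l\},
\]
and each $\Omega_l$ is bounded with bounded derivatives. We show by downward induction that $\sup|g_l-u|\le Cw_l$ and $[g_l]\le C$. Put $\tilde g(y)=\{g_{l+1}(h_ly)-u\}/w_l$. This function is bounded, and $[\tilde g]=[g_{l+1}]$ because $h_l^{\beta_*}=w_l$. Hence $\|\tilde g\|_{\beta_*}\le C$. By the chain rule, $\tilde g(y)+\Omega_l\{u/w_l+\tilde g(y),y\}$ also has bounded H\"older norm. This function is $\{g_l(h_ly)-u\}/w_l$, which completes the induction.
\end{proof}

Returning to the original time scale divides the curves by $2L$. Each then takes values in $[0,2]$ and differs from a constant by $O(1/L)$ in the $\beta_*$-H\"older norm, so it belongs to $\cH_d^\beta(B)$. Differentiating (\ref{ripples}) gives
\begin{equation}\label{derivs}
\alpha'=\bar fa_1\Theta'\cos(\Theta/\delta)+\delta(\bar fa_1)'\sin(\Theta/\delta),\qquad
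\gamma'=-\bar qa_2\sin(\Theta/\delta)+\delta\Big(\frac{\bar qa_2}{\Theta'}\Big)'\cos(\Theta/\delta).
\end{equation}
Thus $\alpha'/\bar f$, $\gamma'/\bar q$, $\alpha/\bar S$ and $\gamma/\bar Q$ are $O(1/L)$. On the original scale, all hazards under $P_\zeta$ and $P_*$ are at most $2+o(1)$, and $P(T<1\mid A,X)=1-e^{-1}+o(1)$. So these distributions belong to the model defining $\mathcal R_n^0$.

\medskip
\emph{Step 4: the likelihood ratio.}
Under $P_\zeta$, the subdensities in arm $1$ are $(\bar f-\alpha')(\bar Q+\gamma)$ and $(\bar q-\gamma')(\bar S+\alpha)$. Those in arm $0$ are obtained by setting $\gamma=0$. Expand them as trigonometric polynomials in $\Theta/\delta$, using (\ref{ripples}) and (\ref{derivs}). The constant term of $\alpha'\gamma$ is
\[
\tfrac12\delta\bar f\bar qa_1a_2=\chi^2\psi,
\]
and that of $\alpha\gamma'$ is $-\chi^2\psi$. The constant terms of the subdensities are therefore exactly the subdensities of $\bar P$. The latter equal $\bar f\bar Q\{1+O(\epsilon)\}$ and $\bar q\bar S\{1+O(\epsilon)\}$. For an observation $o=(x,a,s,\Delta)$, it follows that
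\begin{equation}\label{ratio}
r_\zeta(o):=\frac{dP_\zeta}{d\bar P}(o)-1=\sum_{m\in\{\pm1,\pm2\}}A_m(o)\,e^{\ii m\Theta(s,x)/\delta}.
\end{equation}
Here $A_m(o)$ is a polynomial of bounded degree in $\Theta'$, $1/\Theta'$ and $\delta\Theta''$. Its coefficients do not depend on $\zeta$, are $O(1/L)$, and vanish unless $s\in[1,2L-1]$. In particular $|r_\zeta|\le1$. All integrals below are restricted to this range of $s$, on which the $(s,x)$-marginal of $\bar P$ has a bounded density.

Let $\bar P_n=\E P_\zeta^n$, and let $\zeta'$ be an independent copy of $\zeta$. Then
\[
\int\Big(\frac{d\bar P_n}{d\bar P^n}\Big)^2d\bar P^n=\E\Big(1+\int r_\zeta r_{\zeta'}\,d\bar P\Big)^n\le\E\exp\Big(n\int r_\zeta r_{\zeta'}\,d\bar P\Big).
\]
By conditioning on $\zeta'$, we see that $\mathrm{TV}(\bar P_n,\bar P^n)\to0$ will follow from
\begin{equation}\label{goal}
\sup_{|g|\le1}\E\exp\Big(n\int r_\zeta\,g\,d\bar P\Big)\le1+o(1),
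\end{equation}
where the supremum is over nonrandom measurable functions. We fix such a $g$.

\medskip
\emph{Step 5: localization and decorrelation.}
Let $\pi\ge0$ be smooth and supported in $[-1,1]^{d+1}$, with $\sum_{c\in\mathbb Z^{d+1}}\pi(z-c)=1$. Put $z_j(o)=(\Theta_{j-1}(s,x)/w_j,\,x/h_j)$, which is $\cF_{j-1}$-measurable. For a sequence of sites $\bc=(c_1,\dots,c_k)$, let
\[
\Xi_\bc=n\int r_\zeta\,g\prod_{l=1}^k\pi(z_l-c_l)\,d\bar P,\qquad\text{so that}\qquad\sum_\bc\Xi_\bc=n\int r_\zeta\,g\,d\bar P.
\]
The cell of $(c_1,\dots,c_j)$ is the set of $o$ such that $\|z_l(o)-c_l\|_\infty\le1$ for all $l\le j$. Cells have the following properties.
\begin{enumerate}
\item[(i)] The map $(s,x)\mapsto z_j$ is injective, with Jacobian $\Theta_{j-1}'/v_j\asymp1/v_j$. Hence a cell of level $j$ has $\bar P$-measure at most $Cv_j$.
\item[(ii)] For given $c_j$, at most $C$ sequences $(c_1,\dots,c_j)$ have a nonempty cell. Indeed, for $l<j$ we have $|\Theta_{l-1}-\Theta_{j-1}|\le Cw_l$, so $c_j$ determines $z_l$ up to a bounded error.
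\item[(iii)] A cell of level $j$ has at most $Cw^{-(1+p)}$ nonempty subcells of level $j+1$. Indeed, on this cell $\Theta_j$ ranges over an interval of length $Cw_j$, and $x$ over a cube of side $2h_j$. There are at most $CLw^{-(1+p)}$ nonempty cells of level one.
\item[(iv)] If the cell of $(c_1,\dots,c_j)$ is nonempty, then $c_j$ is active. Given $\cF_{j-1}$, the only coefficients of level $j$ on which $\Xi_\bc$ depends are the $\zeta_{j,c}$ with $\|c-c_j\|_\infty\le4$.
\end{enumerate}

\begin{lemma}\label{decor}
We have $|\E\{r_\zeta(o)\mid\cF_{k-1}\}|\le n^{-2}$ for every $o$. For every $1\le j\le k$ and $(c_1,\dots,c_j)$,
\[
\Sigma(c_1,\dots,c_j):=\sum_{c_{j+1},\dots,c_k}\E(\Xi_\bc^2\mid\cF_{j-1})\le Cw^{2(1+p)}.
\]
\end{lemma}

\begin{proof}
The function $\Pi(z,\tilde z)=\sum_c\pi(z-c)\pi(\tilde z-c)$ is bounded by one and has bounded derivatives. A tilde denotes evaluation at a second point $\tilde o$. Expanding the squares gives
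\begin{equation}\label{double}
\Sigma(c_1,\dots,c_j)\le n^2\iint|\mathcal K(o,\tilde o)|\,d\bar P(o)\,d\bar P(\tilde o),\qquad
\mathcal K=\E\Big\{r_\zeta(o)r_\zeta(\tilde o)\prod_{l=j+1}^k\Pi(z_l,\tilde z_l)\Bigm|\cF_{j-1}\Big\},
\end{equation}
where both points range over the cell of $(c_1,\dots,c_j)$. Always $|\mathcal K|\le1$. We claim that, for every $N$,
\begin{equation}\label{far}
|\mathcal K(o,\tilde o)|\le C_Nw^N\qquad\text{if }\ |z_j-\tilde z_j|\ge w_k/w_j.
\end{equation}

Choose $\mathbf e\in\R^{d+2}$ so that
\[
\langle\mathbf e,(1,z-c_j)\rangle=\frac{\langle z-z_j,\tilde z_j-z_j\rangle}{|\tilde z_j-z_j|}\qquad\text{for all }z.
\]
This vector is $\cF_{j-1}$-measurable, and $1\le|\mathbf e|\le C$. Write $\zeta_{j,c_j}=\zeta^\perp+v\mathbf e$ with $\zeta^\perp$ orthogonal to $\mathbf e$. We integrate first in $v$, holding $\zeta^\perp$ and all other coefficients fixed. Both $v$ and $\zeta^\perp$ have bounded ranges.

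The function $\omega(\cdot-c_j)$ equals one near $z_j$ and $\tilde z_j$. Hence $\Theta_j$ does not depend on $v$, and neither does $\Theta_l$ for $l>j$. At the second point, $\tilde\Theta_j$ is affine in $v$ with slope $\rho_0w_j|z_j-\tilde z_j|$. Write this slope as $\varkappa w_k$, so that $\varkappa\ge\rho_0$. At both points, $\Theta_j'$ and $w_j\Theta_j''$ are affine in $v$ with bounded coefficients.

Let $\Psi=\Phi_k\circ\dots\circ\Phi_{j+1}$, the identity if $j=k$. Then
\[
\Theta=\Psi(\Theta_j),\qquad\Theta'=\Psi'(\Theta_j)\Theta_j',\qquad\Theta''=\Psi''(\Theta_j)(\Theta_j')^2+\Psi'(\Theta_j)\Theta_j'',
\]
where $\Psi'\in[1/2,2]$ and $\Psi^{(m)}=O(w_k^{1-m})$. The same bounds hold for the shorter compositions. It follows that, at both points, the $m$th derivatives in $v$ of $\Theta'$, $1/\Theta'$, $\delta\Theta''$ and $z_l$ for $l>j$ are $O(\varkappa^m)$ for $m\ge1$. The same holds for the density of $\zeta_{j,c_j}$ and for $\tilde\Theta/w_k$. Moreover, $\partial_v\tilde\Theta/w_k\ge\varkappa/2$.

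By (\ref{ratio}), the integral in $v$ is a sum of sixteen terms. Up to a factor of modulus one that does not depend on $v$, each has the form in Lemma \ref{phase}, with $\phi=\tilde m\tilde\Theta/w_k$ and $\tilde m\in\{\pm1,\pm2\}$; here we use $\delta=ww_k$. This proves (\ref{far}).

The first assertion of the lemma is proved in the same way. Take $j=k$, a site $c$ with $\|z_k(o)-c\|_\infty\le1$, and $\mathbf e=(1,0,\dots,0)$. Then $\Theta/w_k$ is affine in $v$ with slope $\rho_0$, while $\Theta'$ and $\Theta''$ do not depend on $v$. Lemma \ref{phase} gives the bound $C_Nw^N$, which is at most $n^{-2}$ for large $N$.

By (i), the pairs not covered by (\ref{far}) have measure at most
\[
Cv_j^2\Big(\frac{w_k}{w_j}\Big)^{d+1}=Cv_k^2\Big(\frac{w_k}{w_j}\Big)^{d+1-2(1+p)}\le Cv_k^2,
\]
where the last step uses (\ref{subcrit}). Taking $N\ge2k(1+p)$, we conclude from (\ref{double}) that $\Sigma\le Cn^2v_k^2=Cw^{2(1+p)}$.
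\end{proof}

\emph{Step 6: integrating out the levels.}
Put $U_j=\E(\sum_\bc\Xi_\bc^2\mid\cF_j)$ and $V_c=\sum_{\bc:c_k=c}\Xi_\bc$. By (i) and (ii),
\[
|V_c|\le Cnv_k\to0,\qquad V_c^2\le C\sum_{\bc:c_k=c}\Xi_\bc^2.
\]
By the first part of Lemma \ref{decor}, $\sum_c\E(V_c\mid\cF_{k-1})\le1/n$. In view of (iv), Lemma \ref{local} applies conditionally on $\cF_{k-1}$ and gives
\begin{equation}\label{last}
\E\Big\{\exp\Big(n\int r_\zeta\,g\,d\bar P\Big)\Bigm|\cF_{k-1}\Big\}\le\exp(n^{-1}+CU_{k-1}).
\end{equation}

For $1\le j\le k-1$, write $U_j=\sum_cU_{j,c}$, where $U_{j,c}$ is the sum of $\Sigma(c_1,\dots,c_{j+1})$ over the sequences with $c_j=c$. By (ii), (iii) and Lemma \ref{decor},
\[
0\le U_{j,c}\le Cw^{1+p}\to0,\qquad U_0\le CLw^{1+p}\to0.
\]
By (iv), given $\cF_{j-1}$, the variable $U_{j,c}$ is a function of the $\zeta_{j,c'}$ with $\|c'-c\|_\infty\le4$. For any fixed $b>0$ and large $n$, the last part of Lemma \ref{local} therefore gives
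\[
\E(e^{bU_j}\mid\cF_{j-1})\le e^{2bU_{j-1}}.
\]
Apply this for $j=k-1,\dots,1$, starting from (\ref{last}). The expectation in (\ref{goal}) is then at most $\exp(n^{-1}+2^{k-1}CU_0)=1+o(1)$, uniformly in $g$. This proves (\ref{goal}).

Together with (\ref{tv}), we have shown that $\mathrm{TV}(\bar P_n,P_*^n)\to0$. For any estimator $\hat\theta$,
\[
\E_{\bar P_n}|\hat\theta|+\E_{P_*^n}|\hat\theta-\theta_*|\ge\theta_*\{1-\mathrm{TV}(\bar P_n,P_*^n)\}.
\]
Hence, for large $n$,
\[
\mathcal R_n^0\ge\frac{\theta_*}4=\frac1{8L^4}\,n^{-(k+1)/\{(k-1)(1+p)\}}.
\]
Since $1/(1+p)=\beta_*/(\beta_*+d)$ and $k$ is arbitrary, the theorem follows. \qed

\subsection{Proofs of Theorem \ref{main} and Proposition \ref{pairs}}

\begin{proof}[Proof of Theorem \ref{main}]
Combine (\ref{order}), Theorem \ref{upper}, Corollary \ref{cor}(a) and Theorem \ref{lower}. In (a), $\beta_*=\beta$. For (b), note that $\beta_*/(\beta_*+d)=\max\{\beta/(\beta+d),2/(d+1)\}$, which is less than $1/2$ when $d\ge4$ and $\beta<d$.
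\end{proof}

The last proof combines the score of \citet{gehan65} with the use of close pairs in a random design, as in \citet{robins08}.

\begin{proof}[Proof of Proposition \ref{pairs}]
Divide $[0,1]^d$ into cubes of side $h\asymp n^{-2/(d+2)}$, where $1/h$ is an integer. Within each cube, match the subjects into disjoint pairs in the order of their indices. Let $N$ be the total number of pairs. A pair in which subject $i$ is treated and subject $l$ is not receives the score
\[
I(\Delta_l=1,\ Y_l<Y_i-\vartheta)-I(\Delta_i=1,\ Y_i-\vartheta<Y_l).
\]
All other pairs receive zero. The total score is nonincreasing in $\vartheta$. Assumption \ref{a3} implies $|\theta|\le1$. Let $\tilde\theta$ be the supremum of those $\vartheta\in[-1,1]$ at which the total score is positive, or $-1$ if there are none.

Condition on the covariates, treatments and censoring times, and put $c_*=\min(C_i-\vartheta,C_l)$. The score equals $\sigma(T_i-\vartheta,T_l)$, where
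\[
\sigma(y,y')=I\{y'<\min(y,c_*)\}-I\{y<\min(y',c_*)\}
\]
is antisymmetric and nondecreasing in $y$. The curves are Lipschitz, so they vary by at most $C_0h$ on a cube. Let $0<u\le2$ and $\vartheta=\theta-C_0h-u$. Then $T_i-\vartheta\ge V+u$ and $T_l=V'$, where $V=G_0(\eta_i,X_l)$ and $V'=G_0(\eta_l,X_l)$ are independent and identically distributed. Hence the conditional mean of the score is at least
\[
\E\{\sigma(V+u,V')-\sigma(V,V')\}\ge P(V<V'<V+u,\ V'<c_*).
\]
Suppose that $C_i=C_l=1$. Then $c_*\ge\min(1,1-\theta)$. On $[0,\min(1,1-\theta))$, the law of $V$ has no atoms and has mass at least $1/4$. Divide this interval into at most $2/u$ pieces of length at most $u$. The Cauchy--Schwarz inequality shows that the last probability is at least $u/64$.

Given the covariates, a pair has different treatments and $C_i=C_l=1$ with probability at least $K^{-2}e^{-2K}$. So its mean score is at least $cu$. Exchanging the two arms shows that its mean score at $\vartheta=\theta+C_0h+u$ is at most $-cu$. By Hoeffding's inequality,
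\[
P(|\tilde\theta-\theta|>C_0h+u\mid X_1,\dots,X_n)\le2e^{-c^2Nu^2/2},
\]
and therefore $\E|\tilde\theta-\theta|\lesssim h+\E\{\max(N,1)^{-1/2}\}$.

A cube of probability $q$ contributes at least $c\min(nq,n^2q^2)$ to $\E N$. Either the cubes with $nq\ge1$ or the remaining cubes carry half of the probability. Using the Cauchy--Schwarz inequality in the second case, we obtain $\E N\gtrsim\min(n,n^2h^d)$. Deleting a subject decreases $N$ by at most one, and does so only if that subject is paired. The Efron--Stein inequality thus gives $\mathrm{Var}(N)\le2\E N$, and Chebyshev's inequality gives $\E\{\max(N,1)^{-1/2}\}\lesssim(\E N)^{-1/2}$. The proposition follows from the choice of $h$.
\end{proof}

\end{document}
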